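# ON THE CONDITION NUMBER OF VARIATIONAL-LIKE INEQUALITIES AND THE UMD PROPERTY

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The step size in the Banach space convergence theorem of Zhang, Liu and Kang is governed by the ratio of a Lipschitz constant to a modulus of $\eta$-strong monotonicity, where the kernel $\eta$ is additive. We ask how far this ratio can be lowered by the choice of the space, the operator and the kernel. On a convex domain no reflexive space improves on Hilbert space. On the $n$-th Laakso graph, for kernels with values in $\ell_2(B)$, the least ratio lies between $n/(2U)$ and $(2/U+o(1))n$, where $U\le\infty$ is the UMD constant of $B$ for the multipliers $0$ and $1$. This characterizes UMD spaces. In spaces with a strongly convex $C^1$ functional, the exponent of $n$ can be any number in $(1/2,1]$, but not $1/2$. We also construct a compact connected subset of a uniformly convex space which carries a Lipschitz strongly monotone operator and has no bi-Lipschitz embedding into a Hilbert space.

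2020 *Mathematics Subject Classification.* 47J20, 47H05, 46B85, 46B09.

*Key words and phrases.* variational-like inequality, $\eta$-strongly monotone mapping, condition number, UMD space, Laakso graph, Markov convexity.

## 1. Introduction

A variational-like inequality arises from a variational inequality when the difference $v-u$ is replaced by a kernel $\eta(v,u)$. Such problems are usually treated by the auxiliary principle, as Cohen [7] treated variational inequalities. Liu-Ume-Kang [14] studied them in reflexive Banach spaces. Zhang-Liu-Kang [19, Theorem 4.1] proved the convergence of an auxiliary principle algorithm in these spaces, for an additive Lipschitz kernel and a $\mu$-strongly convex auxiliary functional. Their argument requires a step $\rho<2\mu m/L^2$, where $m$ measures $\eta$-strong monotonicity and $L$ collects the Lipschitz constants. Thus the normalized step $\rho m/\mu$ is limited by the condition number $L/m$.

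How much can a Banach space and a nonlinear kernel improve this number? A bounded coercive bilinear form makes a space isomorphic to a Hilbert space; see Drivaliaris-Yannakakis [8]. By differentiation it follows that nothing is gained on a convex domain (Proposition 2.1). However, $m$ and $L$ refer only to distances in the domain, so they make sense without convexity. We study the gain in that generality. Our results concern the constants available to any extension of [19] that keeps its monotonicity and Lipschitz hypotheses. We do not assert solvability, or convergence of the algorithm, on nonconvex domains.

The closest earlier work deals with one mapping rather than a dual pair. Bourgain [5] and Johnson-Schechtman [10] characterized superreflexivity by the distortion of trees and of diamond and Laakso graphs, respectively. Lee-Naor-Peres [12] and Mendel-Naor [15] characterized uniformly convex renormings of power type by Markov convexity. Distortion bounds do give lower bounds for $L/m$. On the $n$-th Laakso graph they give at most the order $n^{1/2}$ in an infinite-dimensional space, and only $n^{1/q}$ in $L_q\oplus L_q^*$ for $q>2$.

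In Section 3 we obtain the sharp order $n$ in every UMD space, together with a lower bound valid on all metric spaces. In Section 4 we show that, on Laakso graphs, the asymptotic gain of $\ell_2(B)$ over Hilbert space is the UMD constant of $B$, up to an absolute factor. This yields a characterization of UMD spaces by strongly monotone mappings, which appears to be new; compare Burkholder's characterization by biconvex functions [6]. It uses the dual pairing and so is not purely metric. In Section 5 we determine the best exponents under uniform convexity alone, and show that the gain can be infinite.

## 2. Preliminaries

All Banach spaces are real and nonzero. We write $\ell_2(B)$ for the space of square summable sequences in $B$, and $c_2(X)$ for the least distortion of an embedding of a metric space $(X,d)$ into a Hilbert space. A kernel satisfying $\eta(x,y)=\eta(x,z)+\eta(z,y)$ has the form $\eta(x,y)=Gx-Gy$.

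**Definition 2.1.** A *monotone pair* on $X$ in $B$ consists of Lipschitz mappings $F:X\to B^*$ and $G:X\to B$ such that, for some $m>0$,

$$\langle Fx-Fy,Gx-Gy\rangle\ge m\,d(x,y)^2,\quad\forall x,y\in X. \tag{1}$$

Put $L=\operatorname{Lip}(F)\operatorname{Lip}(G)$. The infimum of $L/m$ over all such pairs is denoted by $\kappa_B(X)$, with $\inf\emptyset=\infty$.

The associated problem is to find $u\in X$ with $\langle Fu+w^*,Gv-Gu\rangle\ge0$ for all $v\in X$. On any domain, (1) shows that solutions $u_1,u_2$ for data $w_1^*,w_2^*$ satisfy $\|Fu_1-Fu_2\|\le(L/m)\|w_1^*-w_2^*\|$. Note also that $\kappa_{\ell_2(B)}(X)\le\kappa_B(X)$.

**Special cases**

(A) For separable $X$ we have $\kappa_{\ell_2}(X)=c_2(X)^2$. One inequality follows by taking $F=G$. For the other, rescale so that $\operatorname{Lip}(F)=\operatorname{Lip}(G)$. Then $\Phi=(F+G)/2$ satisfies $m\,d(x,y)^2\le\|\Phi x-\Phi y\|^2\le L\,d(x,y)^2$.

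(B) Consider the data of [19, Theorem 4.1], in the notation used there. We regard $a$ and $b$ as defined on $B\times B$, since they are evaluated at differences. We allow $\alpha=0$, since $\alpha>0$ already makes $B$ isomorphic to a Hilbert space. Both $b(x,\cdot)$ and $b(-x,\cdot)=-b(x,\cdot)$ are convex and vanish at $0$, so $b$ is bilinear. Take

$$F_1x=-N(Tx,Ax),\quad G_1x=\eta(x,x_0),\qquad F_2x=a(x,\cdot)+b(gx,\cdot),\quad G_2x=x.$$

Rescale each pair so that its two Lipschitz bounds agree, and form the direct sum. This gives $\kappa_{\ell_2(B)}(D)\le L/m$ whenever $m>0$, where

$$m=t-s-\gamma\theta+\alpha,\qquad L=\xi\tau\sigma_1+\xi\delta\sigma_2+\gamma\theta+\beta.$$

Condition (g) of that theorem is printed with $t+s$, but its estimate (16) requires $t-s$. With this correction, (g) implies

$$\rho m/\mu<2\,\kappa_{\ell_2(B)}(D)^{-2}.$$

The following is a routine nonlinear version of the fact about coercive forms.

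**Proposition 2.1.** *Let $D$ be a convex subset of a normed space and let $B$ be reflexive. Then $\kappa_B(D)\ge c_2(D)^2$.*

*Proof.* Let $(F,G)$ satisfy (1), and let $S\subset D$ be finite. Lipschitz mappings from finite-dimensional domains into reflexive spaces are differentiable almost everywhere [3, Chapter 6]. At a common point of differentiability in the relative interior of $\operatorname{co}(S)$, we obtain a quadratic form $Q_S(z)=\langle F'z,G'z\rangle$ on $\operatorname{span}(S-S)$ with $m\|z\|^2\le Q_S(z)\le L\|z\|^2$. A pointwise limit along a cofinal ultrafilter on the sets $S$ is a quadratic form on $\operatorname{span}(D-D)$ with the same bounds. □

A *dyadic martingale* is a finite sum $f=\sum_id_i$, where $d_i=\varepsilon_i\phi_i(\varepsilon_1,\dots,\varepsilon_{i-1})$ and the $\varepsilon_i$ are independent uniform signs.

**Definition 2.2.** Let $U(B)\in[1,\infty]$ be the least constant such that

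$$\Big\|\sum_{i\in A}d_i\Big\|_{L_2(B)}\le U(B)\|f\|_{L_2(B)}$$

for all $B$-valued dyadic martingales and all index sets $A$. The space $B$ is a *UMD space* if $U(B)<\infty$.

Clearly $U(\ell_2(B))=U(B)$ and $U(\ell_2)=1$. The usual UMD constant in $L_2$ lies between $U(B)$ and $2U(B)$. We call $B$ *$q$-uniformly convex* if its modulus of convexity has power type $q$.

**Lemma 2.1.** (a) ([9, Section 4.2]) *Let $B$ be a UMD space and $\beta=2U(B)$. Multiplying the differences of any $B$-valued or $B^*$-valued martingale by constants in $[-1,1]$ increases its $L_2$ norm by a factor of at most $\beta$. Moreover, if $\mathbb E_k$ are conditional expectations from one filtration and the signs $\varepsilon_k$ are independent of everything else, then Stein's inequality holds:*

$$\Big\|\sum_k\varepsilon_k\mathbb E_kf_k\Big\|_{L_2(B)}\le\beta\Big\|\sum_k\varepsilon_kf_k\Big\|_{L_2(B)}.$$

(b) ([17, Chapters 10 and 11]) *Martingales in a $q$-uniformly convex space satisfy $\sum_i\mathbb E\|d_i\|^q\le C\,\mathbb E\|f\|^q$. If, for each $c>0$, the dyadic martingales in the unit ball of $B$ with all $\|d_i\|\ge c$ have bounded length, then $B$ is superreflexive. In that case $B^*$ has an equivalent $r$-uniformly convex norm for some $r<\infty$.*

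(c) ([13, Theorem 1.f.1]) *A Banach lattice which is $p$-convex and $q$-concave with constants one, where $1<p\le2\le q<\infty$, is $q$-uniformly convex and uniformly smooth.*

We next describe the Laakso graphs [11] in coordinates. For $t\in[0,1]$ put

$$\Lambda_j(t)=\big(\operatorname{dist}(t,4^{1-j}\mathbb Z)-4^{-j}\big)^+.$$

A *thread* is a curve $t\mapsto(t,w_1\Lambda_1(t),\dots,w_n\Lambda_n(t))$ with $w\in\{-1,1\}^n$. The graph $X_n$ is the union of all threads. It carries the path metric $d$ in which length is the variation of the *level* $t$. Thus each edge of $X_{n-1}$ is cut into quarters and its middle half is doubled. A mapping is $C$-Lipschitz on $X_n$ as soon as it is $C$-Lipschitz in $t$ on every thread.

For $x=(t,z_1,\dots,z_n)\in X_n$, let $\zeta_1(x),\dots,\zeta_n(x)$ be the nonzero numbers among the $z_j$, in their original order, followed by zeros. The number $\lambda_l(t)=|\zeta_l(x)|$ depends only on $t$.

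The following notation for two points $x,y$ of levels $t,t'$ is used throughout. Put $s=|t-t'|$. Choose a thread through $y$, and let $\bar y$ be its point of level $t$. If $\bar y\ne x$, let $l_0$ be the first index with $\zeta_{l_0}(x)\ne\zeta_{l_0}(\bar y)$, and put $\lambda=\lambda_{l_0}(t)$. If $\bar y=x$, put $\lambda=0$.

**Lemma 2.2.** (a) *$\lambda_{l+1}\le\lambda_l/2$.*

(b) *Each $\zeta_l$ is $1$-Lipschitz. On each open cell of the grid $4^{-n}\mathbb Z$, the function $\lambda_l$ is either zero or positive with constant slope $\pm1$. If $\lambda_l(t)>0$, then $\lambda_1,\dots,\lambda_{l-1}$ have constant slopes $\pm1$ near $t$.*

(c) *$d(x,y)\le s+2\lambda$.*

*Proof.* Suppose that $\Lambda_j(t)>0$. A nearest zero $t_0$ of $\Lambda_j$ belongs to $4^{-j}\mathbb Z$, and $|t-t_0|=\Lambda_j(t)$. If $i>j$ and $\Lambda_i(t)>0$, then

$$2\Lambda_i(t)\le\Lambda_i(t)+4^{-i}=\operatorname{dist}(t,4^{1-i}\mathbb Z)\le\Lambda_j(t),$$

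which is (a). If $z_j$ is the first coordinate in which $x$ and $\bar y$ differ, choose threads through these points with the same $w_1,\dots,w_{j-1}$. They meet at level $t_0$, where all $\Lambda_i$ with $i\ge j$ vanish. This gives (c).

On each open cell of $4^{-j}\mathbb Z$, the function $\Lambda_j$ is either zero or positive with constant slope $\pm1$. If $\Lambda_i(t)>0$, then $t$ lies in such a cell for every $j<i$. The assertions about slopes follow. It also follows that, along a thread, a nonzero $\zeta_l$ coincides locally with one fixed $w_j\Lambda_j$. The remaining $\zeta_l$ are locally bounded by those $\Lambda_j$ which vanish at the point. Hence all $\zeta_l$ are continuous on threads, and therefore $1$-Lipschitz. □

A *diagonal* of order $j$ is a pair $a,b\in X_n$ whose level is the midpoint of a cell of $4^{1-j}\mathbb Z$ and which differ only in $z_j=\pm4^{-j}$. Since $z_j$ is $1$-Lipschitz, Lemma 2.2(c) gives $d(a,b)=2\cdot4^{-j}$. The next lemma uses the familiar martingale of slopes; compare [16, 17].

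**Lemma 2.3.** *For every Lipschitz $G:X_n\to B$ there is a dyadic martingale, bounded by $\operatorname{Lip}(G)$, whose differences with indices $3j+1$ are*

$$v_j=\pm1_{\Omega_j}\frac{Ga_j-Gb_j}{d(a_j,b_j)},\qquad1\le j\le n.$$

*Here $\mathbb P(\Omega_j)=1/2$ and $(a_j,b_j)$ is a random diagonal. The signs, events and diagonals do not depend on $G$ or $B$.*

*Proof.* An edge of order $j$ is a pair $(p,q)$ on a thread whose levels are consecutive in $4^{-j}\mathbb Z$. Its slope is $4^j(Gq-Gp)$. An edge $(p,q)$ of order $j-1$ splits into two outer edges $(p,p')$, $(q',q)$ and four inner edges $(p',a)$, $(p',b)$, $(a,q')$, $(b,q')$, where $(a,b)$ is a diagonal. The four inner slopes are

$$\frac{4^j}{2}\Big[(Gq'-Gp')\pm(Ga+Gb-Gp'-Gq')\pm(Ga-Gb)\Big]. \tag{2}$$

We choose one of the six edges by three independent signs. The first decides between outer and inner, and $\Omega_j$ is the latter event. In the outer case the second sign chooses the edge and the third is unused. In the inner case they are the two signs in (2). The mean of the new slope is the old slope.

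Starting from the edge of order $0$, the conditional expectations of the final slope form a martingale bounded by $\operatorname{Lip}(G)$. Multiplying it by one further sign, revealed first, gives the required dyadic martingale. □

## 3. Lower bounds in UMD spaces

**Theorem 3.1.** *If $B$ is a UMD space, then*

$$\kappa_B(X_n)\ge\kappa_{\ell_2(B)}(X_n)\ge\frac{n}{2U(B)},\quad\forall n\ge1.$$

*Proof.* Since $U(\ell_2(B))=U(B)$, it suffices to treat pairs in $B$. Apply Lemma 2.3 to Lipschitz mappings $G$ and $F$, obtaining martingales $f,f^*$ and differences $v_j,v_j^*$. Differences with distinct indices have pairing of mean zero. Therefore

$$\sum_{j=1}^n\mathbb E\langle v_j^*,v_j\rangle=\mathbb E\Big\langle f^*,\sum_{j=1}^nv_j\Big\rangle\le U(B)\operatorname{Lip}(F)\operatorname{Lip}(G). \tag{3}$$

Under (1), the left side is at least $mn/2$. □

We now pass to arbitrary domains. Let $(Z_t)_{t\in\mathbb Z}$ be a Markov chain on a countable set, and let $Y_t$ be the image of $Z_t$ under a mapping into $X$. Let $\widetilde Y_t(s)$ be obtained from a copy of the chain which agrees with it up to time $s$ and then evolves independently. The *Markov $2$-convexity constant* $\Pi_2(X)$ of [12] is the least $\Pi$ for which, in all such cases,

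$$\sum_{k\ge0}\sum_{t\in\mathbb Z}4^{-k}\,\mathbb E\,d\big(Y_t,\widetilde Y_t(t-2^k)\big)^2\le\Pi^2\sum_{t\in\mathbb Z}\mathbb E\,d(Y_t,Y_{t-1})^2. \tag{4}$$

**Theorem 3.2.** *If $B$ is a UMD space and $X$ is a metric space, then*

$$\Pi_2(X)^2\le96\,U(B)^3\,\kappa_B(X).$$

*Proof.* Let $(F,G)$ satisfy (1), and assume that the sum $W$ on the right of (4) is finite. Let $\mathbb E_s$ denote conditioning on the chain up to time $s$. Put

$$x(t)=GY_t-GY_{t-1},\qquad\delta_{k,t}=GY_t-2GY_{t-2^k}+GY_{t-2^{k+1}},$$

and define $x^*$ and $\delta^*_{k,t}$ from $F$ in the same way. Replacing $Y_t$ by $\widetilde Y_t(t-2^k)$ produces a conditionally independent copy of $(\delta_{k,t},\delta_{k,t}^*)$. Hence (1) gives

$$m\,\mathbb E\,d\big(Y_t,\widetilde Y_t(t-2^k)\big)^2\le2c_{k,t},\qquad c_{k,t}=\mathbb E\big\langle\delta^*_{k,t},(I-\mathbb E_{t-2^k})\delta_{k,t}\big\rangle. \tag{5}$$

Fix $K\ge0$ and $0\le a<2^{K+1}$. For $k\le K$, partition $\mathbb Z$ into the intervals $(t-2^{k+1},t]$ with $t\equiv a\pmod{2^{k+1}}$. Let $\Delta_kx$ be the corresponding Haar difference of $x$. On the two halves of such an interval it equals $\mp2^{-k-1}\delta_{k,t}$. For $\tau$ in this interval put $s_k(\tau)=t-2^k$. Then

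$$\Sigma_a:=\sum_{k\le K}\sum_{t\equiv a\ (2^{k+1})}2^{-k-1}c_{k,t}=\sum_{\tau\in\mathbb Z}\mathbb E\Big\langle\sum_{k\le K}\varepsilon_k\Delta_kx^*(\tau),\sum_{k\le K}\varepsilon_k(I-\mathbb E_{s_k(\tau)})\Delta_kx(\tau)\Big\rangle.$$

For each $\tau$, Stein's inequality removes the operators $I-\mathbb E_{s_k(\tau)}$ at the cost of a factor $1+\beta$. The order of the times $s_k(\tau)$ does not matter, because the signs are exchangeable. On each interval of length $2^{K+1}$ the $\Delta_k$ are martingale differences in $\tau$. The Cauchy-Schwarz inequality and Lemma 2.1(a) therefore give

$$\Sigma_a\le\beta^2(1+\beta)LW.$$

The average of $\Sigma_a$ over $a$ is $\sum_{k\le K}\sum_t4^{-k-1}c_{k,t}$. Using (5) and letting $K\to\infty$, we obtain (4) with $\Pi^2=8\beta^2(1+\beta)L/m\le96\,U(B)^3L/m$. □

**Remark 3.1.** Neither $B$ nor $B^*$ has to be Markov $2$-convex in Theorem 3.2. For the complete binary tree of depth $N$, both $\Pi_2^2$ and $c_2^2$ have order $\log N$ [5, 12]. Hence no UMD space improves the Hilbert space order on these trees either.

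## 4. Sharpness of the lower bound and a characterization of UMD spaces

We now reverse Lemma 2.3 and turn a pair of martingales into a monotone pair. Differences with positive pairing will separate the branches of the graph. The other differences will bend both branches in the same way.

**Theorem 4.1.** *For every Banach space $B$, with the convention $2/\infty=0$,*

$$\limsup_{n\to\infty}\frac{\kappa_{\ell_2(B)}(X_n)}{n}\le\frac2{U(B)}.$$

*Proof.* Fix $0<K<U(B)$ and $c>0$. By Definition 2.2 and duality on a finite probability space, there are

$$f=\sum_{i=1}^k\varepsilon_i\phi_i\in L_2(B),\qquad f^*=f_0^*+\sum_{i=1}^k\varepsilon_i\phi_i^*\in L_2(B^*),$$

both of norm one, with the following properties. The vector $f_0^*$ is constant, $\phi_i$ and $\phi_i^*$ depend only on $\varepsilon_1,\dots,\varepsilon_{i-1}$, and

$$P:=\sum_{i\in A}p_i>K,\qquad\text{where }p_i=\mathbb E\langle\phi_i^*,\phi_i\rangle,\quad A=\{i:p_i>0\}.$$

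Below, $n$ is large. The constants $C$ and the terms $O(\cdot)$ and $o(1)$ depend only on $f,f^*$ and $c$.

*Step 1. Random positions for the differences.* Put $g=\lceil\sqrt n\rceil$. Choose intervals $I_1<\dots<I_k$ in $\{1,\dots,n\}$, separated by gaps of length at least $g$, such that

$$|I_i|=\big\lfloor(n-k(g+1))p_i/P\big\rfloor\quad(i\in A),\qquad|I_i|=1\quad(i\notin A).$$

Let $R$ be the complement of $\bigcup_{i\in A}I_i$ in $\{1,\dots,n\}$. Then $|R|=O(\sqrt n)$. Choose $J=(j_1,\dots,j_k)$ uniformly in $I_1\times\dots\times I_k$. We have

$$\frac{P}{np_i}\le\mathbb P(j_i=l)\le\frac Cn,\qquad i\in A,\ l\in I_i. \tag{6}$$

For $x$ of level $t$, put $S_i(x)=\zeta_{j_i}(x)$ if $i\in A$, and $S_i(x)=\lambda_{j_i}(t)$ otherwise. Put $\sigma_i(x)=\operatorname{sgn}(S_i(x))\lambda_{j_i}'(t)$ where the derivative exists. Define

$$G_Jx=\sum_{i=1}^kS_i(x)\,\varepsilon_i\,\phi_i\big(\sigma_1(x)\varepsilon_1,\dots,\sigma_{i-1}(x)\varepsilon_{i-1}\big)\in L_2(B),$$

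$$F_Jx=tf_0^*+\sum_{i=1}^kS_i(x)\,\varepsilon_i\,\phi_i^*\big(\sigma_1(x)\varepsilon_1,\dots,\sigma_{i-1}(x)\varepsilon_{i-1}\big)\in L_2(B^*),$$

omitting the terms with $S_i(x)=0$.

If $S_i(x)\ne0$, then by Lemma 2.2(b) the numbers $\sigma_1,\dots,\sigma_{i-1}$ are signs which are locally constant along threads through $x$. Thus both mappings are well defined and continuous on threads. On an open cell of $4^{-n}\mathbb Z$, their derivatives are initial partial sums of $f$ and $f^*$, with $\varepsilon_i$ replaced by $\sigma_i\varepsilon_i$. These have $L_2$ norm at most one. Hence $G_J$ and $F_J$ are $1$-Lipschitz.

*Step 2. Points of equal level.* Let $x,y\in X_n$, and put

$$u_J=G_Jx-G_J\bar y,\qquad u_J^*=F_Jx-F_J\bar y.$$

If $S_i(x)=S_i(\bar y)$ for all $i$, both vectors vanish. Otherwise let $i$ be the first index at which these values differ. Then $i\in A$ and $l:=j_i\ge l_0$.

The terms before the $i$-th cancel. The $i$-th term of $u_J$ is $\pm2\lambda_l(t)\varepsilon_i\phi_i(\sigma_1\varepsilon_1,\dots,\sigma_{i-1}\varepsilon_{i-1})$, and that of $u_J^*$ is the same expression with $\phi_i^*$. By Lemma 2.2(a), the later terms have total norm at most $C2^{-g}\lambda_l(t)$. Consequently

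$$\langle u_J^*,u_J\rangle=4\lambda_l(t)^2\big(p_i+O(2^{-g})\big)\ge0,\qquad\|u_J\|+\|u_J^*\|\le C\lambda_l(t).$$

Since $\sum_{l\ge l_0}\lambda_l(t)\le2\lambda$, the upper bound in (6) gives

$$\mathbb E_J\big(\|u_J\|+\|u_J^*\|\big)\le C\lambda/n. \tag{7}$$

If $l_0\in I_i$ with $i\in A$, then on the event $j_i=l_0$ the first differing index is $i$. The lower bound in (6) gives

$$\mathbb E_J\langle u_J^*,u_J\rangle\ge(1-o(1))\frac{4P}{n}\lambda^2\qquad\text{if }l_0\notin R. \tag{8}$$

*Step 3. The monotone pair.* Choose unit vectors $e\in B$ and $e^*\in B^*$ with $\langle e^*,e\rangle=1$. Put

$$Gx=\Big((G_Jx)_J,\ \sqrt{1+c}\;te,\ \sqrt{P/n}\,(\zeta_l(x)e)_{l\in R}\Big),$$

where the first component has the $L_2$ norm in $J$ and the signs. Define $F$ likewise from $F_J$ and $e^*$. The target of $G$ is isometric to a finite $\ell_2$-sum of copies of $B$, and the target of $F$ is its dual. By Step 1,

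$$\operatorname{Lip}(F)\operatorname{Lip}(G)\le2+c+P|R|/n=2+c+o(1).$$

Since $d(\bar y,y)\le s$, we also have

$$\langle F_Jx-F_Jy,G_Jx-G_Jy\rangle\ge\langle u_J^*,u_J\rangle-s\big(\|u_J\|+\|u_J^*\|\big)-s^2.$$

The second components of $F$ and $G$ contribute $(1+c)s^2$ to the pairing. The third components contribute a nonnegative amount. If $l_0\in R$, this amount is at least $(P/n)(4\lambda^2-4\lambda s)$, because $|\zeta_{l_0}(x)-\zeta_{l_0}(y)|\ge2\lambda-s$. Together with (7) and (8), this shows that in all cases, including $\lambda=0$,

$$\langle Fx-Fy,Gx-Gy\rangle\ge cs^2+(1-o(1))\frac{4P}{n}\lambda^2-\frac Cns\lambda.$$

Now $(C+4P)s\lambda/n\le cs^2/2+O(n^{-2})\lambda^2$, and $P/n\le c/2$ for large $n$. Hence the right side is at least

$$(1-o(1))\frac Pn(s+2\lambda)^2\ge(1-o(1))\frac Pn\,d(x,y)^2.$$

The upper limit in the theorem is therefore at most $(2+c)/K$. Let $c\to0$ and $K\to U(B)$. □

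Theorems 3.1 and 4.1 also apply to $\ell_2$. For a UMD space $B$, it follows that every limit point of the gain $\kappa_{\ell_2}(X_n)/\kappa_{\ell_2(B)}(X_n)$ lies in $[U(B)/4,4U(B)]$.

**Corollary 4.1.** *For a Banach space $B$, the following are equivalent:*

(a) *$B$ is a UMD space;*

(b) *there is $C$ such that $\Pi_2(X)^2\le C\kappa_{\ell_2(B)}(X)$ for all metric spaces $X$;*

(c) *$\kappa_{\ell_2(B)}(X_n)/n$ does not tend to zero.*

*Proof.* Theorem 3.2, applied to $\ell_2(B)$, shows that (a) implies (b). By [15, Section 3], $\Pi_2(X_n)^2\ge cn$ for some $c>0$, so (b) implies (c). Theorem 4.1 shows that (c) implies (a). □

## 5. Optimal exponents and an example in uniformly convex spaces

Fix $2\le q,r<\infty$, and let $q',r'$ be the conjugate exponents. Define

$$E_0=\{0\},\qquad E_n=(\mathbb R\oplus_qE_{n-1})\oplus_{r'}E_{n-1},\qquad E=\mathbb R\oplus_2\Big(\sum_{n\ge1}E_n\Big)_{\ell_2}.$$

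Superreflexive lattices without the UMD property were found by Bourgain [4]. The idea of producing them by alternating two exponents is due to Qiu [18].

Only exponents in $[r',q]$ occur in $E$, so $E$ is $r'$-convex and $q$-concave with constants one. Likewise $E^*$ is $q'$-convex and $r$-concave. By Lemma 2.1(c), $E$ is $q$-uniformly convex and uniformly smooth, and $E^*$ is $r$-uniformly convex.

**Theorem 5.1.** *Let $2\le q,r<\infty$. If $B$ is $q$-uniformly convex and $B^*$ is $r$-uniformly convex, then $\kappa_B(X_n)\ge c_Bn^{1/q+1/r}$ for some $c_B>0$. The space $E$ satisfies*

$$\kappa_E(X_n)\le32\,n^{1/q+1/r},\quad\forall n\ge1.$$

*Proof.* For a monotone pair in $B$, Lemma 2.3, Hölder's inequality and Lemma 2.1(b) give

$$\frac{mn}2\le n^{1-\frac1q-\frac1r}\Big(\sum_j\mathbb E\|v_j\|^q\Big)^{1/q}\Big(\sum_j\mathbb E\|v_j^*\|^r\Big)^{1/r}\le CLn^{1-\frac1q-\frac1r}. \tag{9}$$

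This is the lower bound.

For the upper bound, index the unit vectors $e_\omega$ of $E_n$ by words in $+,-$ of length less than $n$. The three summands of $E_n$ correspond, in order, to the empty word, the words beginning with $+$, and the words beginning with $-$. Let $e_\omega^*$ be the coordinate functionals. If $w$ is a word of length at most $n$ and $w_{<l}=w_1\cdots w_{l-1}$, induction on $n$ gives

$$\Big\|\sum_{w_l=+}c_le_{w_{<l}}\Big\|^q=\sum_{w_l=+}|c_l|^q,\qquad\Big\|\sum_{w_l=-}c_le^*_{w_{<l}}\Big\|^r=\sum_{w_l=-}|c_l|^r. \tag{10}$$

For $x\in X_n$, let $w(x)$ be the word formed by the signs of the nonzero $\zeta_l(x)$. Summing over these $l$, and writing $\zeta^\pm$ for positive and negative parts, put

$$G_nx=\sum_l\zeta_l^+(x)\,e_{w(x)_{<l}},\qquad F_nx=-\sum_l\zeta_l^-(x)\,e^*_{w(x)_{<l}}.$$

These mappings are continuous on threads. By Lemma 2.2(b) and (10), $\operatorname{Lip}(G_n)\le n^{1/q}$ and $\operatorname{Lip}(F_n)\le n^{1/r}$. Since $\langle F_nx,G_nx\rangle=0$,

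$$\langle F_nx-F_ny,G_nx-G_ny\rangle=\sum_{l:\ w(x)_{<l}=w(y)_{<l}}\big(\zeta_l^-(x)\zeta_l^+(y)+\zeta_l^+(x)\zeta_l^-(y)\big).$$

All terms are nonnegative. If $s<\lambda$, then $\zeta_1,\dots,\zeta_{l_0}$ keep their signs between $\bar y$ and $y$, so the term with $l=l_0$ is at least $\lambda(\lambda-s)$. Thus the sum is at least $\lambda(\lambda-s)$ in every case.

For $0<\delta\le1$, put $Gx=(t,\delta G_nx)$ and $Fx=(t,\delta F_nx)$. Then

$$\langle Fx-Fy,Gx-Gy\rangle\ge s^2-\delta\lambda s+\delta^2\lambda^2\ge\tfrac14(s+\delta\lambda)^2. \tag{11}$$

When $\delta=1$, Lemma 2.2(c) gives (1) with $m=1/16$, while $L\le2n^{1/q+1/r}$. □

Call $B$ *admissible* if it carries a strongly convex Fréchet differentiable functional $h:B\to\mathbb R$ with continuous derivative. This is hypothesis (f) of [19, Theorem 4.1], imposed on the whole space.

**Corollary 5.1.** *If $B$ is admissible, there are $c>0$ and $\vartheta>1/2$ such that $\kappa_B(X_n)\ge cn^\vartheta$ for all $n$. Conversely, for each $\vartheta\in(1/2,1]$ there is a reflexive admissible space $B$ for which $\kappa_B(X_n)$ has exact order $n^\vartheta$.*

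*Proof.* The functional $h$ is bounded on some ball about $0$. For a dyadic martingale in that ball, strong convexity gives $\frac\mu2\sum_i\mathbb E\|d_i\|^2\le\mathbb Eh(f)-h(0)$. By scaling, every dyadic martingale in $B$ satisfies

$$\sum_i\mathbb E\|d_i\|^2\le C\|f\|_\infty^2. \tag{12}$$

By Lemma 2.1(b), $B^*$ has an equivalent $r$-uniformly convex norm with $r<\infty$. Hence (9) holds with $q=2$.

For the converse, take $E$ with $q=2$ and $1/r=\vartheta-1/2$. Its squared norm is strongly convex because $E$ is $2$-uniformly convex [1], and is $C^1$ because $E$ is uniformly smooth. □

Finally we flatten the graphs so that the condition number stays bounded. Flattened Laakso graphs in $\ell_q$ were used for a different purpose in [2].

**Theorem 5.2.** *Let $2<q<\infty$, and let $E$ be the space above with $r=q$, so that $E$ and $E^*$ are both $q$-uniformly convex. There are a compact connected set $D\subset E$ and a mapping $T:D\to E^*$ such that*

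$$\|Tu-Tv\|\le36\|u-v\|,\qquad\langle Tu-Tv,u-v\rangle\ge\tfrac1{36}\|u-v\|^2,\quad\forall u,v\in D.$$

*Moreover:*

(a) *$D$ carries no monotone pair in any UMD space;*

(b) *$D$ has no bi-Lipschitz embedding into an admissible space, in particular none into a Hilbert space.*

*Proof.* Put $\delta_n=n^{-1/q}$. For $x\in X_n$ of level $t$, define

$$\Gamma_nx=2^{-n}(1+t,\delta_nG_nx)\in\mathbb R\oplus_2E_n,\qquad\Gamma_n^*x=2^{-n}(1+t,\delta_nF_nx)\in\mathbb R\oplus_2E_n^*.$$

Both mappings are $2^{-n}\sqrt2$-Lipschitz. Let $D=\{0\}\cup\bigcup_{n\ge1}\Gamma_n(X_n)$. Since $G_n$ and $F_n$ vanish at levels $0$ and $1$, consecutive pieces share an endpoint. The pieces shrink to $0$, so $D$ is compact and connected. By (11), each $\Gamma_n$ is injective. We may therefore put $T0=0$ and $T\Gamma_nx=\Gamma_n^*x$.

The two required estimates follow from

$$\langle Tu-Tv,u-v\rangle\ge\tfrac1{36}\max\{\|u-v\|,\|Tu-Tv\|\}^2. \tag{13}$$

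First let $u=\Gamma_nx$ and $v=\Gamma_ny$. In $G_nx-G_n\bar y$, the terms before $l_0$ cancel and the term $l_0$ has norm $\lambda$. By Lemma 2.2(a), the later terms have total norm at most $2\lambda$. The same holds for $F_n$. Hence both norms in (13) are at most $2^{-n}(\sqrt2s+3\delta_n\lambda)$, and (13) follows from (11).

Next let $u$ and $v$ lie in different pieces, or let one of them be $0$. Let $\tau$ be the distance between their first coordinates. Since $\langle F_nx,G_nx\rangle=0$, the pairing in (13) equals $\tau^2$. Following threads through the intermediate pieces shows that both norms are at most $\sqrt2\tau$. Thus (13) holds again.

To prove (a) and (b), note that for every diagonal $(a,b)$ of $X_n$,

$$\|\Gamma_na-\Gamma_nb\|=2^{-n-1}\delta_n\,d(a,b).$$

Suppose that $(F,G)$ is a monotone pair on $D$ in a UMD space $B$, with constants $m$ and $L$. Applying (3) to $F\circ\Gamma_n$ and $G\circ\Gamma_n$ gives $mn\delta_n^2/8\le2U(B)L$. This is impossible, because $n\delta_n^2=n^{1-2/q}\to\infty$.

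Suppose instead that $\Phi$ is a Lipschitz mapping of $D$ into an admissible space with $\|\Phi u-\Phi v\|\ge\|u-v\|$. Lemma 2.3 and (12), applied to $\Phi\circ\Gamma_n$, give $n\delta_n^2/8\le2C\operatorname{Lip}(\Phi)^2$. This is impossible for the same reason. □

**Remark 5.1.** The restriction $q>2$ is necessary, since a $2$-uniformly convex space with a uniformly convex dual is itself admissible. We do not know whether every metric space with a monotone pair in a UMD space, or in an admissible space, has a bi-Lipschitz embedding into a Hilbert space.
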